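# Distributed training of linear classifiers in $(\kappa^2/m)^{1/5}$ communication passes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mahajan et al. (2013) proved that an $L_2$-regularized linear classifier with a smooth convex loss can be trained in $O(\log(1/\epsilon))$ communication passes, however the examples are divided among the nodes. The constant in their bound grows as $\kappa^4$, where $\kappa$ is the condition number. Later work reduces it to $\sqrt\kappa$ and then to about $\kappa^{1/3}$. We show that, with $m$ features,
$$O\big((1+(\kappa^2/m)^{1/5})\log\kappa\,\log(1/\epsilon)\big)$$
passes suffice under the same assumptions. This is polynomially better than $\kappa^{1/3}$ whenever $m$ is polynomially larger than $\kappa^{1/3}$. A pass costs each node no more than a gradient evaluation, up to a constant. The method collects small random submatrices of the data, on which the master runs many stochastic steps without communicating. We also show that every randomized protocol sending $b$ bits per node and pass needs $\Omega(\min\{m/\sqrt b,(\kappa^2/b)^{1/6}\})$ passes. The gap between the exponents $1/6$ and $1/5$ remains open.

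## 1. Introduction

On a cluster, moving vectors between machines often takes longer than computing them, and the learner rarely controls where each example is stored. We ask how few exchanges are needed to train a linear classifier in this situation.

The setting is that of Mahajan et al. (2013). There are $N$ examples $(x_i,y_i)$, divided arbitrarily among $P$ nodes. The vectors $x_i\in\mathbb R^m$ are the rows of a matrix $X\ne0$. The objective is
$$f(w)=\frac\lambda2\|w\|^2+\mathcal L(w),\qquad \mathcal L(w)=\sum_i l_i(x_i\cdot w),\qquad l_i(z)=l(z,y_i).$$
Its minimizer is $w^\star$ and its minimum is $f^\star$. Our only assumption is the following.

**A1.** Each $l_i$ is convex and has a Lipschitz derivative. We scale $f$ so that the Lipschitz constant is at most $1$.

No second derivative is required, so the squared hinge loss is covered. Put
$$\kappa=\max\{2,\ \|X\|_F^2/\lambda\},\qquad L=\lambda(1+\kappa).$$
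Then $f$ is $\lambda$-strongly convex and $\nabla f$ is $L$-Lipschitz. For an averaged loss and unit-norm examples, $\kappa$ is the usual reciprocal of the regularization constant.

In one *communication pass*, a master broadcasts at most $m$ numbers and each node returns at most $m$ numbers. This is the cost of one distributed gradient. We call $w$ *$\epsilon$-accurate* if $\mathbb E f(w)-f^\star\le\epsilon(f(w^0)-f^\star)$, where $w^0$ is the starting point.

The main result of Mahajan et al., their Theorem 4, gives a global linear rate for their method FADL. The contraction factor they establish is $1-\Theta((\lambda/L)^4)$, which amounts to $O(\kappa^4\log(1/\epsilon))$ passes.

Two classes of methods improve on this. The first assumes that the nodes hold similar or randomly assigned data (Shamir et al., 2014; Zhang and Xiao, 2015; Lee et al., 2015; Kovalev et al., 2022). Its gains do not apply to an arbitrary partition.

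The second class works for every partition. Accelerated gradient descent needs $O(\sqrt\kappa\log(1/\epsilon))$ passes (Nesterov, 2004). For least squares, Liu et al. (2023) show that $\tilde O(\kappa^{1/3})$ gradients suffice, and that this is nearly optimal for a gradient oracle. For general losses, Jin et al. (2025) use $\tilde O(\sqrt{\kappa/s})$ gradients and $\tilde O(s)$ sampled examples. Sending an example takes one pass, so $s=\kappa^{1/3}$ gives $\tilde O(\kappa^{1/3})$ passes. Together with cutting planes, this gives $\tilde O(\min\{m,\kappa^{1/3}\})$, the best earlier worst-case bound that we know.

None of these bounds improves when a pass carries more numbers. This suggests two questions.

**Q1.** *When $m$ is large, can fewer than $\kappa^{1/3}$ passes suffice on every partition?*

**Q2.** *How large must $m$ be for the polynomial dependence on $\kappa$ to disappear?*

Our answer rests on one observation. If each step of a stochastic method samples one example and one feature, then $s$ steps interact only through the $s\times s$ submatrix of $X$ at those examples and features. This submatrix can be sent in about $s^2/m$ passes, whereas the examples themselves take $s$ passes. With acceleration and reuse of the samples, the cost becomes about $s^2/m+\sqrt{\kappa/s}$. Optimizing $s$ gives the last two rows below.

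| Result | Passes, omitting logarithms |
|---|---|
| Mahajan et al. (2013) | $\kappa^4$ |
| Accelerated gradient descent | $\kappa^{1/2}$ |
| Consequence of Jin et al. (2025) | $\kappa^{1/3}$ |
| **Theorem 4**, $\kappa^{1/3}\le m\le\kappa^2$ | $(\kappa^2/m)^{1/5}$ |
| **Theorem 4**, $m>\kappa^2$ | $1$ |

For example, $m=\kappa$ gives $\kappa^{1/5}$. This answers Q1. For Q2, the table shows that $m\approx\kappa^2$ is enough, and Theorem 5 shows that messages of about $\kappa^2$ bits are necessary.

Section 2 gives the stochastic method, Section 3 the distributed algorithm, and Section 4 the lower bound. Proofs are in the appendices.

## 2. Basic stochastic method

Fix $\tau\ge0$ and a center $c\in\mathbb R^m$. Let $\mu=\lambda+\tau$ and
$$F(w)=f(w)+\frac\tau2\|w-c\|^2,\qquad \bar w=\bar w(c)=\arg\min F .$$
Let $K\ge\max\{1,\|X\|_F^2/\mu\}$. Write $X_{\cdot j}$ for column $j$ of $X$, $\mathbf e_j$ for the $j$-th unit vector, and $w(j)$ for the $j$-th coordinate of $w$. Examples and features are sampled with probabilities
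$$p_i=\|x_i\|^2/\|X\|_F^2,\qquad q_j=\|X_{\cdot j}\|^2/\|X\|_F^2 .$$

**Algorithm 1: One epoch of length $s$.**

The input is a pair $(w_0,v_0)$ and independent indices $i_t\sim p$, $j_t\sim q$ for $0\le t<s$. Set $\eta=1/(2\sqrt{Ks})$ and $h=\tau c-\nabla\mathcal L(v_0)$. For $t=0,\dots,s-1$, compute
$$a_t=\frac{l_{i_t}'(x_{i_t}\cdot v_t)-l_{i_t}'(x_{i_t}\cdot v_0)}{p_{i_t}},\qquad b_t=\frac{w_t(j_t)-w_0(j_t)}{q_{j_t}},$$
$$w_{t+1}=\frac{w_t+\frac\eta\mu(h-a_tx_{i_t})}{1+\eta},\qquad v_{t+1}=\frac{v_t+\eta(w_0+b_t\mathbf e_{j_t})}{1+\eta}.\tag{1}$$
Return $(w_s,v_s)$.

We measure progress by
$$\Phi(w,v)=\frac\mu2\|w-\bar w\|^2+\mathcal L(v)-\mathcal L(\bar w)-\nabla\mathcal L(\bar w)\cdot(v-\bar w).$$
Note that $\Phi(w,v)\ge\frac\mu2\|w-\bar w\|^2$ and $\Phi(w,w)=F(w)-F(\bar w)$.

**Lemma 1.** If $s\ge36K$, then
$$\mathbb E\,\Phi(w_s,v_s)\le3\sqrt{K/s}\;\Phi(w_0,v_0)\le\tfrac12\Phi(w_0,v_0).$$

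Algorithm 1 is a form of variance reduction for saddle-point problems (Palaniappan and Bach, 2016; Shi et al., 2017; Carmon et al., 2019). Replacing the dual variables by a second primal sequence follows Lan and Zhou (2018). We do not claim this rate as new. Appendix B proves the version that we need.

## 3. Distributed training

### 3.1 Our approach

The *core* of an epoch consists of the $s\times s$ matrix $(X_{i_tj_{t'}})_{t,t'}$, the feature indices, and the labels and sampling probabilities of the chosen examples. Its distribution does not depend on $c$ or on the iterates.

**Lemma 2.** After $O(1)$ initial passes, the following hold for every partition.

(a) A core can be drawn and delivered to the master in $O(1+s^2/m)$ passes.

(b) Once the master has the core, the corresponding epoch can be executed exactly, for any $c,w_0,v_0$, in $O(1+s/m)$ passes.

The reason is that the coefficients $a_t,b_t$ involve only the sampled margins of $v_t$ and the sampled coordinates of $w_t$. These $2s$ numbers obey a closed recursion in which the data enter through the core. The master runs this recursion alone and asks the nodes for one weighted sum of examples at the end.

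### 3.2 Reusing the cores

If $m>\kappa^2$, we can take $\tau=0$, and a core fits in $O(1)$ passes. For smaller $m$, we choose $\tau>0$ to shorten the epochs. We then wrap them in the accelerated proximal point method (Güler, 1992; Frostig et al., 2015; Lin et al., 2015).

A core now costs much more to collect than to use, so we keep the same cores for many centers. This makes the centers depend on the cores. We control the dependence by adding a little noise to each subproblem solution, an idea due to Jin et al. (2025).

For a parameter $K\in[1,\kappa]$, set
$$\tau=\frac{\lambda\kappa}K,\quad \theta=\sqrt{\frac\lambda\mu},\quad s=\lceil36K\rceil,\quad R=\Big\lceil\frac5\theta\Big\rceil,\quad J=16+\big\lceil\log_2((1+\kappa)^4m)\big\rceil .$$
Let $\omega$ be a list of $J$ independent index sequences for Algorithm 1. Define $S_\omega(c)$ to be the $w$-component obtained by running these $J$ epochs in succession, with center $c$ and starting pair $(c,c)$.

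**Algorithm 2: Training with reused cores.**

For $r=0,1,\dots$:

1. Compute $G=\|\nabla f(w^r)\|$ and stop if it is zero. Set $\sigma^2=\theta G^2/(64L^2m)$.
2. Draw a fresh $\omega$ and collect its $J$ cores.
3. Set $u^0=z^0=w^r$. For $k=0,\dots,R-1$, draw a fresh $\xi^k\sim\mathcal N(0,\sigma^2I)$ and compute
$$c^k=\frac{u^k+\theta z^k}{1+\theta},\qquad u^{k+1}=S_\omega(c^k)+\xi^k,\qquad z^{k+1}=u^k+\frac{u^{k+1}-u^k}\theta .$$
4. Let $w^{r+1}$ be whichever of $w^r$ and $u^R$ has the smaller objective value.

### 3.3 Convergence theory

Like FADL, Algorithm 2 is a descent method with a global linear rate, here in expectation.

**Lemma 3.** For every $K\in[1,\kappa]$, we have $f(w^{r+1})\le f(w^r)$ and
$$\mathbb E[f(w^{r+1})-f^\star\mid w^r]\le\tfrac58\,(f(w^r)-f^\star).$$

Combining the three lemmas gives our main result.

**Theorem 4.** Assume A1, let $0<\epsilon\le1/2$, and put $T=(\kappa^2/m)^{1/5}$. For every $N$, every $P$ and every partition, an $\epsilon$-accurate point can be found in
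$$O\big(\min\{m,\,1+T\}\,\log\kappa\,\log(1/\epsilon)\big)$$
passes, with an absolute implied constant. More precisely:

(a) If $\kappa^{1/3}\le m\le\kappa^2$, Algorithm 2 with $K=(\kappa m^2)^{1/5}$ uses $O(T\log\kappa\log(1/\epsilon))$ passes.

(b) If $m>\kappa^2$, repeating Algorithm 1 with $\tau=0$ and fresh cores uses
$$O\Big(1+\frac{\log(\kappa/\epsilon)}{\log(16m/\kappa^2)}\Big)\ \text{passes}.$$

In (a) and (b), node $p$ performs on average $O(nz_p+m)$ operations per pass, where $nz_p$ is the number of nonzeros it stores. Besides handling the replies, the master performs $O(m(1+T))$ operations per pass.

The remaining range, $m<\kappa^{1/3}$, is covered by the classical center of gravity method. By (b), a constant number of passes suffices when $m\ge\kappa^{2+\Omega(1)}$ and $\epsilon\ge m^{-O(1)}$.

### 3.4 Practical implementation

Apart from one initial scalar per node, the master needs only sums of the replies, because different rows of a core can occupy different slots. The method therefore suits an AllReduce tree. The nodes solve no local optimization problems and keep no dual variables.

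Step 4 may also consider other candidates without affecting Lemma 3. For instance, one can run FADL or accelerated gradient descent from $w^r$ for an equal number of passes and keep the best point.

Theorem 4, like the theorem it improves, is proved in exact arithmetic. Messages contain only ordinary quantities such as data entries, inner products and gradients. We never pack several values into one real number.

### 3.5 Connections with sketching and $s$-step methods

Devarakonda et al. (2016) unroll $s$ steps of coordinate descent by exchanging a Gram matrix. With examples on different nodes, their inner products are not available locally, whereas each entry of a core is known to one node. Sampling both examples and features also appears in DSCOVR (Xiao et al., 2017) and in sublinear-time regression (Gilyén et al., 2022).

Dereziński et al. (2025) precondition linear systems using sketches on both sides. Karmarkar et al. (2026) combine such sketches with sample reuse, and find a separator of margin $\gamma$ with $\tilde O(\gamma^{-2/3})$ matrix-vector products. That work and Jin et al. (2025) are the closest to ours in technique. What we add is Lemma 2, which applies to every loss satisfying A1, and the resulting pass bounds that decrease with $m$.

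### 3.6 Computation-communication tradeoff

By Appendix A, one outer iteration of Algorithm 2 with $K\le m$ takes
$$O\Big(J\Big(\frac{K^2}m+\sqrt{\frac\kappa K}\Big)\Big)\tag{2}$$
passes. A larger $K$ gives the master more data and more work, and it reduces the number of gradients needed. Theorem 4(a) balances the two terms.

More nodes can help if the master receives their replies separately. Suppose each node holds at most a fraction $2/P$ of $\|X\|_F^2$, and that $\kappa P^2\le m^3$ and $Pm\le\kappa^2$. Appendix A shows that the expected number of passes then falls to
$$O\big((\kappa^2/(Pm))^{1/5}\log\kappa\,\log(1/\epsilon)\big).\tag{3}$$

## 4. A lower bound

Lower bounds for gradient oracles do not constrain a method that sends cores. We therefore allow arbitrary messages and arbitrary local computation. We restrict only the loss.

**A2.** $l(z,y)=\ell(yz)$, where $\ell'(0)=-c_0<0$ and, for some $c_1>0$, $\ell(z)+\ell(-z)-2\ell(0)\ge c_1z^2$ for $|z|\le1$.

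The least squares, logistic and squared hinge losses all satisfy A2.

**Theorem 5.** Fix a loss satisfying A1 and A2, and let $P=2$. Consider a randomized protocol with $R\ge1$ passes, in each of which each node sends a string of $b\ge1$ bits. Suppose that, on every problem with $m$ features and condition number at most $\kappa$, the master's output $\hat w$ satisfies
$$f(\hat w)-f^\star\le\tfrac12(f(0)-f^\star)$$
with probability at least $2/3$. Then
$$R\ge c\min\big\{m/\sqrt b,\ (\kappa^2/b)^{1/6}\big\},$$
where $c>0$ depends only on the loss.

If a pass carries $m$ words of polylogarithmic length and $m\ge\sqrt\kappa$, this is $\tilde\Omega((\kappa^2/m)^{1/6})$. Thus the same ratio $\kappa^2/m$ governs both theorems.

Arjevani and Shamir (2015) proved multi-round lower bounds under a span restriction, and a one-round bound without it. Our proof tracks mutual information using a sharp inequality for the spherical Radon transform. That transform was used earlier in communication complexity by Klartag and Regev (2011) and Ghadiri et al. (2024).

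## 5. Discussion

We have not determined the optimal exponent: the upper bound has $1/5$ and the lower bound has $1/6$. The upper bound also counts real numbers while the lower bound counts bits, and we give no rounding analysis.

Our comparisons are worst-case statements for given $\kappa$ and $m$. Particular data can favor other methods. Accelerated gradient descent benefits when $\|X\|_2^2\ll\|X\|_F^2$, and Section 3.4 shows how to keep that benefit. Very sparse examples can be sent whole, many to a pass. We have not optimized constants or run experiments.

## 6. Conclusion

A pass long enough to carry a gradient can also carry a useful submatrix of the data. Using such submatrices lowers the worst-case number of passes from about $\kappa^{1/3}$ to about $1+(\kappa^2/m)^{1/5}$, for every smooth convex loss and every partition of the examples.

## Appendix A: Complexity analysis

Evaluating $l_i$ or $l_i'$, or drawing a scalar random variable, counts as one operation. Zero examples only add a constant to $f$ and are discarded.

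**Proof of Lemma 2.** Initially each node reports the squared column norms of its part of $X$, and their total. The master then knows $q$, $\kappa$ and each node's share of $\|X\|_F^2$.

(a) The master draws the indices $j_t$. For each $t$ it also draws a node with probability equal to that node's share. It broadcasts these $2s$ choices. The node chosen for $t$ draws one of its examples with probability proportional to $\|x_i\|^2$, so that $i_t\sim p$. It returns the $s$ requested entries of that example, its label and its squared norm. In total $O(s^2)$ numbers are sent.

(b) The master broadcasts $w_0,v_0$. It receives $\nabla\mathcal L(v_0)$ and the $2s$ numbers $x_{i_t}\cdot w_0$ and $x_{i_t}\cdot v_0$. For every sampled feature $j$ and sampled example $i$, (1) gives
$$w_{t+1}(j)=\frac{w_t(j)+\frac\eta\mu(h(j)-a_tX_{i_tj})}{1+\eta},\qquad x_i\cdot v_{t+1}=\frac{x_i\cdot v_t+\eta(x_i\cdot w_0+b_tX_{ij_t})}{1+\eta}.$$
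Both $X_{i_tj}$ and $X_{ij_t}$ belong to the core, and $a_t,b_t$ are functions of the tracked quantities. By induction on $t$, the master computes all $a_t,b_t$ without communication.

With $\rho=1/(1+\eta)$, unrolling (1) yields
$$w_s=\rho^sw_0+\frac{1-\rho^s}\mu h-\frac\eta\mu\sum_t\rho^{s-t}a_tx_{i_t},\qquad v_s=\rho^sv_0+(1-\rho^s)w_0+\eta\sum_t\rho^{s-t}b_t\mathbf e_{j_t}.$$
The only unknown is the sum of examples. The master broadcasts its $s$ coefficients, and each node returns its part of the sum. ∎

**Work.** After merging repeated examples, node $p$ spends $O(nz_p+m+s)$ operations on an epoch and $O(nz_p+m+s^2)$ on a core. The latter is spread over $\Theta(1+s^2/m)$ passes. The master spends $O(m+s^2)$ operations on an epoch.

**Passes.** Let $K\le m$. An outer iteration collects $J$ cores in $O(J(1+K^2/m))$ passes. It then runs $RJ$ epochs of $O(1)$ passes each. Since $R=O(\sqrt{\kappa/K})$ and $\kappa/K\ge1$, this proves (2).

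For (3), take $K=(\kappa P^2m^2)^{1/5}$. The hypotheses give $K\le\min\{m,\kappa\}$ and $J+\log P=O(\log\kappa)$. Let $n_p$ be the number of the $Js$ sampled examples that fall in node $p$. It is binomial with mean at most $2Js/P$, so
$$\mathbb E\max_pn_p\le\log\sum_p\mathbb Ee^{n_p}\le\log P+4Js/P .$$
The nodes send their rows in parallel, so the cores take $O(J+\log P+JK^2/(Pm))$ expected passes. Finally,
$$K^2/(Pm)=\sqrt{\kappa/K}=(\kappa^2/(Pm))^{1/5},$$
and (3) follows from Lemma 3.

## Appendix B: Proofs

### Proof of the result in Section 2

**Proof of Lemma 1.** Put $\zeta_t=(\sqrt\mu\,w_t,Xv_t)$ and $\bar\zeta=(\sqrt\mu\,\bar w,X\bar w)$. On $\mathbb R^m\times\mathbb R^N$ define
$$\psi(x,z)=\tfrac12\|x\|^2+\sum_il_i(z_i),\qquad D(\zeta)=\psi(\zeta)-\psi(\bar\zeta)-\nabla\psi(\bar\zeta)\cdot(\zeta-\bar\zeta).$$
Then $\Phi_t:=\Phi(w_t,v_t)=D(\zeta_t)$. The function $D$ is convex with $1$-Lipschitz gradient, so (Nesterov, 2004, Theorem 2.1.5)
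$$D(\zeta)\ge D(\zeta')+\nabla D(\zeta')\cdot(\zeta-\zeta')+\tfrac12\|\nabla D(\zeta)-\nabla D(\zeta')\|^2.\tag{4}$$
Let $\delta_t=\nabla D(\zeta_t)$. Taking $\zeta'=\bar\zeta$ in (4) gives $\|\delta_t\|^2\le2\Phi_t$.

Define the linear maps
$$B(x,z)=\frac{(X^\top z,\,-Xx)}{\sqrt\mu},\qquad B_t(x,z)=\frac1{\sqrt\mu}\Big(\frac{z_{i_t}}{p_{i_t}}x_{i_t},\ -\frac{x(j_t)}{q_{j_t}}X_{\cdot j_t}\Big).$$
The map $B$ is skew-symmetric and $\mathbb EB_t=B$. By the choice of $p$ and $q$, every fixed $\delta$ satisfies
$$\|B\delta\|^2\le\mathbb E\|B_t\delta\|^2\le K\|\delta\|^2 .$$
Since $\mu\bar w=\tau c-\nabla\mathcal L(\bar w)$, the updates (1) can be written as
$$\zeta_t-\zeta_{t+1}=\eta(\zeta_{t+1}-\bar\zeta)+\eta g_t,\qquad g_t=B\delta_0+B_t(\delta_t-\delta_0).$$
Convexity gives $\delta_{t+1}\cdot(\zeta_{t+1}-\bar\zeta)\ge\Phi_{t+1}$. Applying (4) with $\zeta=\zeta_t$ and $\zeta'=\zeta_{t+1}$, we get
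$$(1+\eta)\Phi_{t+1}\le\Phi_t-\eta\,\delta_{t+1}\cdot g_t-\tfrac12\|\delta_{t+1}-\delta_t\|^2\le\Phi_t-\eta\,\delta_t\cdot g_t+\tfrac{\eta^2}2\|g_t\|^2 .$$
Conditionally on the past, $g_t$ has mean $B\delta_t$, which is orthogonal to $\delta_t$. Its second moment is at most
$$K\|\delta_t\|^2+K\|\delta_t-\delta_0\|^2\le6K\Phi_t+4K\Phi_0 .$$
Hence
$$(1+\eta)\,\mathbb E\Phi_{t+1}\le(1+3\eta^2K)\,\mathbb E\Phi_t+2\eta^2K\Phi_0 .$$

Let $\nu=\sqrt{s/K}\ge6$. Then $\eta\le\eta K=1/(2\nu)\le1/12$ and $\eta s=\nu/2$. In particular, $3\eta^2K\le\eta/4$ and $(1+\eta/4)/(1+\eta)\le1-2\eta/3$. Solving the recursion gives
$$\mathbb E\Phi_s\le\Big(e^{-2\eta s/3}+\frac83\eta K\Big)\Phi_0=\Big(e^{-\nu/3}+\frac4{3\nu}\Big)\Phi_0\le\frac3\nu\Phi_0,$$
where the last step uses $\nu e^{-\nu/3}\le3/e$. ∎

### Proofs of the results in Section 3

**Proof of Lemma 3.** Monotonicity follows from step 4. Condition on $w^r$ and put $\Delta=f(w^r)-f^\star>0$. We will use
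$$\frac{G^2}{2L}\le\Delta\le\frac{G^2}{2\lambda},\qquad \lambda\le\tau\le L,\qquad \frac\lambda2\le\tau\theta^2\le\lambda,\qquad\theta^{-2}\le1+\kappa .$$
We first analyze an *ideal process*. It draws $\omega$ as usual, but uses $\bar w(c^k)$ in place of $S_\omega(c^k)$. Define
$$V_k=f(u^k)-f^\star+\frac{\tau\theta^2}2\|z^k-w^\star\|^2,$$
so that $V_0\le2\Delta$.

*One ideal step.* For this calculation, translate $w^\star$ to $0$ and drop the index $k$. Let $\bar w=\bar w(c)$ and $g=\tau(c-\bar w)=\nabla f(\bar w)$. For every $x$,
$$\lambda\|x-\bar w\|^2+\tau\|\bar w-c\|^2\ge\frac{\lambda\tau}{\lambda+\tau}\|x-c\|^2=\tau\theta^2\|x-c\|^2 .$$
Strong convexity at $\bar w$ therefore implies
$$f(x)\ge f(\bar w)+\frac{\|g\|^2}{2\tau}+g\cdot(x-c)+\frac{\tau\theta^2}2\|x-c\|^2 .$$
Put $y=(1-\theta)z+\theta c$. Since $c-u=\theta(z-c)$, we have $(1-\theta)(c-u)+\theta c=\theta y$. Combine the last inequality at $x=u$ and $x=0$, with weights $1-\theta$ and $\theta$:
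$$f(\bar w)-f^\star\le(1-\theta)(f(u)-f^\star)+\theta g\cdot y-\frac{\|g\|^2}{2\tau}-\frac{\tau\theta^3}2\|c\|^2.\tag{5}$$
Without noise, the next value of $z$ is $z^+=y-g/(\tau\theta)$. By convexity of the squared norm,
$$\frac{\tau\theta^2}2\|z^+\|^2\le(1-\theta)\frac{\tau\theta^2}2\|z\|^2+\frac{\tau\theta^3}2\|c\|^2-\theta g\cdot y+\frac{\|g\|^2}{2\tau}.\tag{6}$$
Adding (5) and (6) shows that a noiseless step multiplies $V$ by at most $1-\theta$.

The noise shifts $u^{k+1}$ by $\xi^k$ and $z^{k+1}$ by $\xi^k/\theta$. It has mean zero, so it increases the expectation of $V_{k+1}$ by at most $\frac{L+\tau}2m\sigma^2\le\theta\Delta/32$. Thus, in the ideal process,
$$\mathbb EV_k\le2(1-\theta)^k\Delta+\Delta/32 .$$
In particular $\mathbb EV_R\le\Delta/16$. By Markov's inequality, $f(u^R)-f^\star\le\Delta/2$ with probability at least $7/8$.

Also, $c^k$ is a convex combination of $u^k$ and $z^k$. Hence $\|c^k-w^\star\|^2\le4V_k/\lambda$, and
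$$\mathbb E\|c^k-w^\star\|^2\le12\Delta/\lambda\le6G^2/\lambda^2.\tag{7}$$

*Comparison with the real process.* For a fixed center $c$,
$$\Phi(c,c)=F(c)-F(\bar w)\le f(c)-f^\star\le\tfrac L2\|c-w^\star\|^2 .$$
Applying Lemma 1 to each of the $J$ epochs gives
$$\mathbb E_\omega\|S_\omega(c)-\bar w(c)\|^2\le2^{-J}(1+\kappa)\|c-w^\star\|^2.\tag{8}$$

Let $\mathbb Q$ and $\mathbb P$ be the laws of $(\omega,u^1,\dots,u^R)$ in the ideal and real processes. In both, $c^k$ is the same function of $u^0,\dots,u^k$. Given $\omega$ and the past, $u^{k+1}$ is Gaussian with covariance $\sigma^2I$ under both laws, and only the means differ. The chain rule for relative entropy gives
$$\mathrm{KL}(\mathbb Q\|\mathbb P)=\sum_{k<R}\frac{\mathbb E_{\mathbb Q}\|S_\omega(c^k)-\bar w(c^k)\|^2}{2\sigma^2}.$$
Under $\mathbb Q$, the center $c^k$ is independent of $\omega$, so (8) applies. Using (7) and $R\le6/\theta$,
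$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le\frac{192R(1+\kappa)^3m}{\theta\,2^J}\le\frac{1152(1+\kappa)^4m}{2^J}\le\frac1{32}.$$
By Pinsker's inequality, the two laws are within total variation distance $1/8$. The real process therefore halves the error with probability at least $3/4$. It never increases the error, so the expected ratio is at most $\frac34\cdot\frac12+\frac14=\frac58$. ∎

**Proof of Theorem 4.** (a) The hypotheses give
$$1\le K\le\min\{m,\kappa\},\qquad J=O(\log\kappa),\qquad K^2/m=\sqrt{\kappa/K}=T .$$
By (2), an outer iteration takes $O(T\log\kappa)$ passes. By Lemma 3, $O(\log(1/\epsilon))$ outer iterations suffice.

(b) Take $\tau=0$, $K=\kappa$ and $s=36\lceil\sqrt m\rceil$, and start from $(w^0,w^0)$. Then $\bar w=w^\star$, and the initial value of $\Phi$ is $f(w^0)-f^\star$. Each epoch, including its core, takes $O(1)$ passes by Lemma 2. It multiplies $\mathbb E\Phi$ by at most $(\kappa^2/(16m))^{1/4}$ by Lemma 1. The claim follows from
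$$f(w)-f^\star\le\tfrac L2\|w-w^\star\|^2\le(1+\kappa)\Phi(w,v).$$

In both cases $s=O(m)$ and $s^2=O(m(1+T))$, so Appendix A gives the work bounds.

Finally, suppose $m<\kappa^{1/3}$, so that $m<T$. On a convex body $\mathcal D$ containing $w^\star$, the center of gravity method reaches error $(1-1/e)^{r/m}(\max_{\mathcal D}f-f^\star)$ with $r$ gradient and value evaluations (Bubeck, 2015, Theorem 2.1). Take $\mathcal D$ to be the ball of radius $\|\nabla f(w^0)\|/\lambda$ around $w^0$. Then
$$\max_{\mathcal D}f-f^\star\le4(1+\kappa)^2(f(w^0)-f^\star),$$
so $O(m\log(\kappa/\epsilon))$ passes suffice. ∎

### Proof of the result in Section 4

Notation in this part is local, and information is measured in nats. Put
$$t=\max\{16,\lceil\sqrt b\rceil\},\qquad n=\Big\lfloor\tfrac13\min\big\{m,(c_1\kappa t^2/51200)^{1/3}\big\}\Big\rfloor .$$
Since $R\ge1$, it is enough to prove $R>n/(400t)$. Suppose instead that $Rt\le n/400$. Put $d=2n+t$, so that $12800\le d\le3n\le m$. The data will be supported on the first $d$ coordinates.

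Draw $u$ uniformly from the unit sphere of $\mathbb R^d$. Given $u$, draw independently:

- two $(n+t)\times d$ matrices $A_1,A_2$, with independent rows from $\mathcal N(0,I-uu^\top)$;
- a vector $Y\sim\mathcal N(\sqrt t\,u,I)$.

By rotation invariance, $\ker A_p$ is a uniformly random $n$-dimensional subspace. Given $A_p$, the vector $u$ is uniform on the unit sphere of that subspace.

We use the following sharp inequality (Rubin, 2019, equation (3.19) of the arXiv version). For a measurable $\psi\ge0$ on the unit sphere of $\mathbb R^d$, let $\mathcal R\psi(E)$ be its average over the unit sphere of a subspace $E$. If $E$ is a uniformly random $n$-dimensional subspace with $0<n<d$, then
$$\mathbb E_E\big[(\mathcal R\psi(E))^d\big]\le\big(\mathbb E_u[\psi(u)^{d/n}]\big)^n.\tag{9}$$

**Lemma 6.** If $I(u,A_p;W)<\infty$, then
$$I(u;W)\le\frac dn\,I(u;W\mid A_p)+\frac1n\,I(A_p;W).$$

**Proof.** Let $\varphi_W$ be the density of $u$ given $W$, relative to the uniform law, and put $\psi_W=\varphi_W^{n/d}$. We use the inequality $\mathbb E_Q\phi\le\mathrm{KL}(Q\|Q')+\log\mathbb E_{Q'}e^\phi$ twice.

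First compare the law of $u$ given $(A_p,W)$ with its law given $A_p$, taking $\phi=\log\psi_W$. Averaging gives
$$\frac nd\,I(u;W)\le I(u;W\mid A_p)+\mathbb E\log\mathcal R\psi_W(\ker A_p).$$
Next compare the law of $A_p$ given $W$ with its marginal law, taking $\phi=d\log\mathcal R\psi_W(\ker A_p)$. For each value of $W$, the right side of (9) equals $1$. Hence
$$d\,\mathbb E\log\mathcal R\psi_W(\ker A_p)\le I(A_p;W).$$
The two inequalities together prove the lemma. ∎

**Proof of Theorem 5.** *The instance.* Set
$$\lambda=\frac{c_1t^2}{320d},\qquad\beta=\min\Big\{\sqrt\lambda,\ \frac\lambda{14c_0d}\Big\}.$$
Node $p$ holds each row of $A_p$ twice, once with each label $\pm1$. Node 1 also holds $x_0=\beta Y/\|Y\|$ with label $+1$.

Let $H=A_1^\top A_1+A_2^\top A_2$. On $u^\perp$ this is a Wishart matrix of dimension $d-1$ with $d+t$ degrees of freedom, so its inverse there has mean $I/t$. Writing $H^+$ for the pseudoinverse,
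$$\mathbb E\,Y^\top H^+Y\le d/t,\qquad\mathbb E\operatorname{tr}H\le2d^2,\qquad Y\cdot u\sim\mathcal N(\sqrt t,1).$$
By Markov's inequality and $t\ge16$, with probability at least $0.87$,
$$Y^\top H^+Y\le20d/t,\qquad\operatorname{tr}H\le40d^2,\qquad Y\cdot u\ge\sqrt t/2.\tag{10}$$
On this event,
$$\|X\|_F^2/\lambda\le25600\,d^3/(c_1t^2)+1\le\kappa .$$
So, with probability greater than $1/2$, (10) holds and the protocol succeeds. Fix the protocol's random choices so that this remains true.

*Success reveals $u$.* Put $h=c_0x_0$ and $\alpha=h\cdot u$, which is positive under (10). For real $\xi$, A1 and $\beta^2\le\lambda$ give $f(\xi u)-f(0)\le\lambda\xi^2-\alpha\xi$. Thus $f(0)-f^\star\ge\alpha^2/(4\lambda)$, and a successful output satisfies
$$f(\hat w)-f(0)\le-\alpha^2/(8\lambda).\tag{11}$$

By convexity, $f(\hat w)-f(0)\ge\frac\lambda2\|\hat w\|^2-h\cdot\hat w$. Hence $\|\hat w\|\le2c_0\beta/\lambda\le1/(7d)$. By (10), every row of $A_1,A_2$ then has inner product at most $1$ in absolute value with $\hat w$. Now A2 gives
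$$f(\hat w)-f(0)\ge\frac\lambda2\|\hat w\|^2+c_1\hat w^\top H\hat w-h\cdot\hat w\ge\frac\lambda2\|\hat w\|^2-\alpha\,u\cdot\hat w-\frac{h^\top H^+h}{4c_1}.$$
By (10), the last fraction is at most $20d\alpha^2/(c_1t^2)=\alpha^2/(16\lambda)$. Combining this with (11),
$$\alpha\,u\cdot\hat w\ge\frac\lambda2\|\hat w\|^2+\frac{\alpha^2}{16\lambda}\ge\frac{\alpha\|\hat w\|}{\sqrt8}.$$
So, with probability at least $1/2$, we have $\hat w\ne0$ and $u\cdot\hat w\ge\|\hat w\|/\sqrt8$.

For a vector independent of $u$, this event has probability at most $e^{-d/16}$, by the spherical cap bound (Ball, 1997, Lemma 2.2). Let $W$ consist of $Y$ and all messages from the nodes. Since $\hat w$ is a function of $W$, data processing gives
$$I(u;W)\ge d/32-\log2.\tag{12}$$

*Information grows slowly.* List the $2R$ node messages in order. Let $W_j$ consist of $Y$ and the first $j$ of them. The master's broadcasts are functions of these messages and can be omitted. Define
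$$I_j=I(u;W_j),\qquad I_j^p=I(u;W_j\mid A_p).$$
Comparison with $\mathcal N(0,I)$ gives $I_0\le t/2$. Since $Y$ is independent of $A_p$ given $u$, we also have $I_0^p\le t/2$ and $I(A_p;Y)\le t/2$. Therefore
$$\frac1nI(A_p;W_j)\le\frac{t/2+2Rb}n\le\frac t2,$$
and Lemma 6 yields
$$I_j\le\frac dnI_j^p+\frac t2\qquad(p=1,2).\tag{13}$$

We claim that
$$I_j^1+I_j^2\le I_j+t/2.\tag{14}$$
This holds for $j=0$, because $I_0^p\le I_0\le t/2$. The matrices $A_1,A_2$ stay independent given $(u,W_j)$, since each message restricts only its sender's input. Suppose node 1 sends the next message $M$. It is a function of $(A_1,W_j)$, so $I^1_{j+1}=I^1_j$. It is also independent of $A_2$ given $(u,W_j)$, so
$$I^2_{j+1}-I^2_j=I(u;M\mid A_2,W_j)\le I(u,A_2;M\mid W_j)=I(u;M\mid W_j)=I_{j+1}-I_j .$$
The other case is symmetric, which proves (14).

When node 1 speaks, (13) and (14) give
$$I^2_{j+1}\le I_{j+1}-I^1_j+\frac t2\le\Big(\frac dn-1\Big)I^1_j+t=\Big(1+\frac tn\Big)I^1_j+t,$$
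and likewise with the nodes exchanged. By induction and $Rt\le n/400$,
$$\max_pI^p_{2R}\le(2R+1)(1+t/n)^{2R}\,t\le4Rt .$$
A final use of (13) gives
$$I(u;W)\le13Rt\le13d/800 .$$
Since $d\ge12800$, this contradicts (12). ∎
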